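# Exact exponents for the estimation of multivariate quantiles of heavy-tailed distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The monotone transport from a source measure onto an empirical measure converges in $L^1$ as soon as the sampled distribution has a mean. We find the exponent of this convergence when the distribution has a moment of order $p>1$ and is otherwise arbitrary. With $\beta=1-1/p$, it equals $\min\{1/d,\,2\beta/(2+(d-1)\beta)\}$ for the uniform source on $[0,1]^d$, $\min\{1/d,\,\beta\}$ for the Gaussian source, and $\min\{1/d,\,2\beta/(d+1)\}$ for the uniform source on a ball. No estimator has a better exponent. Rates for multivariate L-moments and for their trimmed and Hermite versions follow.

## 1 Motivations and notations

Hosking's L-moments [12] are the Legendre coefficients of a quantile function. They exist whenever the mean does, which explains their use with heavy tails. Decurninge [5] extended them to $\mathbb R^d$ by taking a transport map as the quantile.

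Let $\mu$ be an absolutely continuous source measure and $\nu$ any probability measure on $\mathbb R^d$. By the theorem of Brenier and McCann [17], exactly one gradient of a convex function, $T=\nabla\varphi$, pushes $\mu$ onto $\nu$. Let $X_1,X_2,\dots$ be independent with law $\nu$, and let $T_n=\nabla\varphi_n$ be the corresponding transport onto $\nu_n=\frac1n\sum_{i\le n}\delta_{X_i}$. The main statistical result of [5], its Theorem 6, is
$$\int|x|\,d\nu<\infty\quad\Longrightarrow\quad \int|T_n-T|\,d\mu\to0\quad\text{a.s.}\tag{1.1}$$
The consistency of the sample L-moments follows from it. The sources used there are the uniform measure on $[0,1]^d$ and the standard Gaussian measure.

We look for the speed in (1.1) when $\nu$ has a moment of order $p>1$. Put $\beta=1-1/p$. For $p<2$, the Marcinkiewicz–Zygmund law gives the rate $n^{-\beta}$ for the sample mean. The distance $W_1(\nu_n,\nu)$ has exponent $\min\{\beta,1/d\}$ [7]. We show that the exponent of $T_n$ depends on the source. For $d\ge2$ it is
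$$\gamma=\min\{\gamma_0,1/d\},$$
with $\gamma_0$ given by the following table.

| Source $\mu$ | $\gamma_0$ | $\gamma=1/d$ if and only if |
|---|---|---|
| standard Gaussian | $\beta$ | $p\ge d/(d-1)$ |
| uniform on $[0,1]^d$ | $2\beta/(2+(d-1)\beta)$ | $p\ge(d+1)/(d-1)$ |
| uniform on the unit ball | $2\beta/(d+1)$ | $p\ge2d/(d-1)$ |

In the plane, the exponent $1/2$ thus requires two, three or four moments, according to the source.

Earlier rates are of two kinds. Hütter and Rigollet [13] and Manole et al. [16] obtained minimax rates when $T$ is smooth and $\nu$ has compact support. In a similar setting, González-Sanz, Mordant and Sheng [11] and Kono [14] proved rates and limit laws for potentials and for linear functionals of $T_n$.

Without smoothness, one can use the stability inequalities of Delalande and Mérigot [6], their sharp form for bounded targets [18], or recent versions under moment conditions [19, 22]. These bound the distance between two maps by a power, smaller than one, of a Wasserstein distance between the targets. Applied to $\nu_n$, they give only a fraction of the exponent $1/d$, even for bounded $\nu$. To our knowledge, the exponent under a moment condition alone was not known. Here $T$ may be discontinuous and need not belong to $L^2$.

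Several of our tools have a history. Errors are measured by the gap in Fenchel's inequality, as in [9, 13, 16]. Convex functions are restricted to lines, as in [6], and their oscillations are controlled on average, as in [4]. Slowly growing test functions come from the work of Boccardo and Gallouët on measure data [3], and the multiplier $u\cdot\nabla$ is that of Rellich and Pohozaev. The lower bounds combine Assouad's method [1] with packings of caps, as for random polytopes [2].

We end with some notation. The interior of the support of $\mu$ is $\Omega$, and $\|\cdot\|_p$ is the norm of $L^p(\mu)$. Thus $\|T\|_p^p=\mathbb E|X_1|^p$ and $\|T_n\|_p^p=\frac1n\sum_i|X_i|^p$. The conjugate of $\varphi$ and its gap are
$$\psi(x)=\sup_{u\in\Omega}\{u\cdot x-\varphi(u)\},\qquad b(u,x)=\varphi(u)+\psi(x)-u\cdot x\ge0 .$$
We fix a small $\eta>0$. The constants $c,C>0$ depend only on $d,p,\eta,\mu$, and $n$ is assumed large in terms of these. We put $L=\log n$, and we write $A\lesssim B$ for $A\le CL^CB$.

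## 2 Rate of the empirical transport

### 2.1 Main result

**Theorem 1.** *Let $d\ge2$, $p>1$, $\varepsilon>0$, and let $\mu$ be one of the three sources above. There is $C=C(d,p,\varepsilon)$ such that, for every $n$ and every $\nu$ with $\int|x|^pd\nu<\infty$,*
$$\mathbb P\Big[\|T_n-T\|_1>Cn^{-\gamma+\varepsilon}\big(\|T\|_p+\|T_n\|_p\big)\Big]\le Cn^{-2}.\tag{2.1}$$
*Consequently,*
$$\mathbb E\|T_n-T\|_1\le C\|T\|_p\,n^{-\gamma+\varepsilon}\qquad\text{and}\qquad n^{\gamma-\varepsilon}\|T_n-T\|_1\to0\quad\text{a.s.}$$

*Proof.* Inequality (2.1) is proved in Section 3. We have $\mathbb E\|T_n\|_p^p=\|T\|_p^p$, so by Hölder's inequality the exceptional event contributes at most $C\|T\|_pn^{-2\beta}$ to the mean. The last assertion follows from (2.1) with $\varepsilon/2$, the Borel–Cantelli lemma and the strong law for $|X_i|^p$. ∎

### 2.2 Optimality of the exponent

**Theorem 2.** *For each of the three sources and all large $n$, every estimator $\hat T$ based on $X_1,\dots,X_n$ satisfies*
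$$\sup_{\nu:\ \int|x|^pd\nu\le1}\mathbb E\|\hat T-T\|_1\ge c\,n^{-\gamma}.$$

*Proof.* Take a convex function $f_0$ and affine functions $f_1,\dots,f_m$ whose caps $C_k=\{f_k>f_0\}$ are disjoint, with $\mu(C_k)\asymp1/n$. For $S\subset\{1,\dots,m\}$, let $T_S$ be the gradient of $\max_{k\in S\cup\{0\}}f_k$, and let $\nu_S=T_S\#\mu$.

Suppose that $S$ and $S'$ differ only in $k$. The laws $\nu_S^{\otimes n}$ and $\nu_{S'}^{\otimes n}$ then have a common part of mass at least $(1-\mu(C_k))^n\ge c$. Moreover, the two losses of $\hat T$ on $C_k$ add up to at least $\int_{C_k}|\nabla f_k-\nabla f_0|\,d\mu$. The risk averaged over $S$ is therefore at least
$$c\sum_k\int_{C_k}|\nabla f_k-\nabla f_0|\,d\mu .\tag{2.2}$$
By scaling, it is enough to find such families with $\|T_S\|_p\le C$.

- *All sources.* Let $r=n^{-1/d}$, $f_0=|u|^2/2$ and $f_k=f_0+(r^2-|u-u_k|^2)/2$, with $m\asymp n$ points $u_k$ that are $2r$-separated in a fixed ball inside $\Omega$. Then (2.2) is of order $n^{-1/d}$.
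- *Gaussian.* Let $f_0=0$, $m=1$ and $f_1=n^{1/p}(u_1-t)$, where $\mu(u_1>t)=1/n$. This gives $n^{-\beta}$.
- *Cube.* Write $u=(u_1,y)$. Let $r^2=n^{-\gamma_0}$ and $R=nr^{d+1}$, so that $R^{p-1}r^2=1$. Take $f_0=|y|^2/2$ and $f_k=f_0-Ru_1+(r^2-|y-y_k|^2)/2$, with $m\asymp r^{1-d}$ points $y_k$ that are $2r$-separated in $[\frac14,\frac34]^{d-1}$. Then $mR^p/n\asymp1$, and (2.2) is of order $mR/n\asymp n^{-\gamma_0}$.
- *Ball.* Let $r=n^{-1/(d+1)}$, $R=r^{-2/p}$, $f_0=0$ and $f_k=R(u\cdot\theta_k-1+r^2)$, with $m\asymp r^{1-d}$ unit vectors $\theta_k$ that are $4r$-separated. Again $mR^p/n\asymp1$ and $mR/n\asymp n^{-\gamma_0}$. ∎

On the cube, the loss with respect to the exponent $\beta$ already occurs for a fixed product distribution.

**Example 1** (Pareto and uniform marginals). Let $T(u)=(-u_1^{-1/p},u_2,\dots,u_d)$ on $(0,1)^d$. Its law has all moments of order less than $p$. We claim that every sample satisfies $E:=\|T_n-T\|_1\ge cn^{-\gamma_0}$.

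Put $\rho=n^{-\gamma_0/\beta}$ and $R=\rho^{-1/p}$. Since $R\rho=n^{-\gamma_0}$, we may assume $E\le R\rho/4$. Let $A$ be the set where the first coordinate of $T_n$ is at most $-R/2$. The error is at least $R/2$ on $\{u_1<\rho\}\setminus A$, so $A$ covers at least half of some slice $\{u_1=t\}$. The error is at least $R/4$ on $A\cap\{u_1>4^p\rho\}$, so $\mu(A)\le C\rho$. Hence $A$ consists of $N\le Cn\rho$ convex cells, on each of which $\varphi_n$ is affine.

A convex set $S\subset\mathbb R^{d-1}$ contains a rectangular box of volume $c|S|$. Integration along its longest side gives $\int_S\big||y|^2/2-f\big|\ge c|S|^{1+2/(d-1)}$ for every affine $f$ (see also [11, Lemma 2.6]). Normalize $\varphi_n-\varphi$ to have mean zero. The trace and Jensen inequalities give
$$CE\ge\int_{u_1=t}|\varphi_n-\varphi|\ge cN^{-2/(d-1)}\ge cn^{-\gamma_0}.$$
Taking the tail index slightly above $p$ shows that the almost sure exponent of Theorem 1 cannot be increased on the cube when $p\le(d+1)/(d-1)$.

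## 3 From couplings to rates

### 3.1 A stability theorem

We use two elementary facts about a convex function $\varphi$. First, monotonicity of the gradient shows that each subgradient $x$ at $u$ satisfies
$$|x|\le Cr^{-d}\int_{B(u,r)}|\nabla\varphi|\qquad\text{if }B(u,r)\subset\Omega .\tag{3.1}$$
Second, suppose that $\varphi$ has a subgradient of norm at most $R$. Then the envelope $\varphi_{[R]}(u)=\inf_{u'\in\Omega}\{\varphi(u')+R|u-u'|\}$ is convex and $R$-Lipschitz. It has the same value and gradient as $\varphi$ wherever $|\nabla\varphi|\le R$.

Write $X_i=T(U_i)$, where the $U_i$ are independent with law $\mu$, and let $\mu_n$ be their empirical measure. In proving (2.1) we may lower $p$ until $\gamma=\gamma_0\le1/d$. Our exceptional event will depend only on the $U_i$, so we may also rescale to $\|T\|_p+\|T_n\|_p=1$.

Then $|X_i|\le n$. Replacing $\varphi$ by $\varphi_{[n]}$ leaves the sample unchanged, and it changes $T$ by at most $2n^{1-p}\le2n^{-\gamma}$ in $L^1$. Outside an event of probability $O(n^{-2})$, we are thus in the following situation.

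**(N)** *The function $\varphi$ is $n$-Lipschitz, $X_i=T(U_i)$, $\|T\|_p\le1$ and $\|T_n\|_p\le1$. If $\mu$ is Gaussian, $\max_i|U_i|\le L$.*

**Definition 1.** A *partial coupling* is a measure $\pi$ on $\Omega\times\mathbb R^d$ with marginals $\pi_1\le\mu$ and $\pi_2\le\nu_n$. Its *defect* is
$$\mathcal A=\int(1+|T|)\,d(\mu-\pi_1)+\int(1+|x|)\,d|\nu_n-\pi_2|+\int|x-T(u)|\,d\pi .\tag{3.2}$$

The next result is deterministic.

**Theorem 3.** *Let $\mu$ be uniform on a convex body, or standard Gaussian. Put respectively*
$$\chi=\operatorname{dist}(u,\partial\Omega)^{-1/p}\qquad\text{or}\qquad\chi=(1+|x|+|T(u)|)^{1-p}.$$
*Assume* (N), *and let $1/n\le\tau\le1$. If a partial coupling satisfies $\mathcal A\le\tau$ and $\int\chi\,b\,d\pi\le\tau^2$, then*
$$\|T_n-T\|_1\lesssim n^{(2d+5)\eta}\,\tau .$$

*Proof.* See the Appendix. ∎

Since $\eta$ is arbitrary, (2.1) follows once we construct such a coupling for $\tau=n^{-\gamma+\eta}$.

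### 3.2 Construction of the coupling

We use the matching theorem of Leighton and Shor [15] and Shor and Yukich [20], in the form of [8, Theorem 1.1]. Consider $k$ independent uniform points in the unit cube or the unit ball, and fix $A>0$. With probability $1-O(k^{-A})$, their empirical measure can be coupled with the uniform measure so that no point moves by more than $C_A(\log k)^{3/4}k^{-1/d}$.

For each source we shall choose $O(L^C)$ disjoint *blocks* with the following properties.

- Each block $B$ has mass $v=\mu(B)\ge n^{\eta-\gamma/\beta}$, and the complement $K_0$ of the blocks has mass $\lesssim n^{\eta-\gamma/\beta}$.
- Each block is cut into *cells* $K$ of equal mass $\mu(K)\ge cv^{\beta/\gamma}$.
- Each cell has a chart, that is, a bijection from the unit cube or ball which carries the uniform law to $\mu(\cdot\mid K)$.

In particular $n\mu(K)\ge cn^\eta$. For a given block, put $\delta=L(n\mu(K))^{-1/d}$ and $\bar\delta=(nv^{\beta/\gamma})^{-1/d}$. Then $\delta\to0$ uniformly and, because $\gamma\le1/d$,
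$$\delta\lesssim\bar\delta\le n^{-\gamma}v^{-\beta}.\tag{3.3}$$

Apply Bernstein's inequality to the cell counts, and then the matching theorem conditionally on these counts. With probability $1-O(n^{-2})$, we have $\mu_n(K_0)\lesssim n^{\eta-\gamma/\beta}$, and in every cell:

- $|\mu_n(K)/\mu(K)-1|\le\delta$;
- the laws $\mu(\cdot\mid K)$ and $\mu_n(\cdot\mid K)$ have a coupling which moves points by at most $\delta$ in the chart.

Multiply each of these couplings by $\min\{\mu(K),\mu_n(K)\}$, add them, and push the sum forward by $(u,u')\mapsto(u,T(u'))$. This defines $\pi$.

By Hölder's inequality, the first two terms of (3.2) are at most
$$C(\mu(K_0)+\mu_n(K_0))^\beta+C\sum_B\delta v^\beta\lesssim n^{-\gamma+\beta\eta}.$$
In view of (3.3), it remains to choose the blocks and to check, for each of them, that
$$\int_{u\in B}|x-T(u)|\,d\pi\lesssim\bar\delta v^\beta,\qquad\int_{u\in B}\chi\,b\,d\pi\lesssim\bar\delta^2v^{2\beta}.\tag{3.4}$$

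**Lemma 1.** *Let $(e_j)$ be an orthonormal basis. Suppose that $\varphi$ is differentiable at $u$ and $u'$, that $|(u'-u)\cdot e_j|\le r_j$, and that $u\pm2dr_je_j\in\Omega$ for all $j$. Put*
$$D(u)=\sum_j\big[\varphi(u+2dr_je_j)+\varphi(u-2dr_je_j)-2\varphi(u)\big].$$
*Then $|T(u')-T(u)|\le dD(u)/\min_jr_j$ and*
$$b(u,T(u'))\le(T(u')-T(u))\cdot(u'-u)\le dD(u).$$

*Proof.* The function $\varphi(u+z)-\varphi(u)-T(u)\cdot z$ is convex and nonnegative. It is at most $D(u)$ at the points $\pm2dr_je_j$, hence on the box $\{|z\cdot e_j|\le2r_j\}$. Its $j$-th derivative at $u'-u$ is therefore at most $D(u)/r_j$ in absolute value. The first inequality for $b$ is convexity. ∎

To integrate $D$, let $I$ be an interval of length $\rho$ and $I^*$ the concentric interval of length $2\rho$. If $f$ is convex on $I^*$, $0<t\le\rho/4$ and $a\in\mathbb R$, then
$$\int_I\big[f(\cdot+t)+f(\cdot-t)-2f\big]\le Ct^2\min\Big\{\rho^{-1}\!\int_{I^*}|f'|,\ \rho^{-2}\!\int_{I^*}|f-a|\Big\}.\tag{3.5}$$
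Indeed, the left side is at most $t^2$ times the integral of $f''$ against a smooth cutoff, and one integrates by parts once or twice.

### 3.3 The uniform distribution on $[0,1]^d$

Here $p\le(d+1)/(d-1)$ and $\beta/\gamma=1+(d-1)\beta/2$. Cut $(0,1)$ into the intervals $[\rho,2\rho]$ and $[1-2\rho,1-\rho]$, for $\rho=\frac14,\frac18,\dots$. The blocks are the products $B=\prod I_j$ of such intervals with volume $v\ge n^{\eta-\gamma/\beta}$. The complement has the required mass, since $\{\prod_j\min(u_j,1-u_j)\le t\}$ has volume $O(t\log^{d-1}(1/t))$.

Fix a block, let $B^*=\prod I_j^*$, and order its sides as $\rho_1\le\dots\le\rho_d$. Put
$$\ell=(\rho_2\cdots\rho_d)^{1/(d-1)},\qquad z=\rho_1/\ell\le1,\qquad\text{so that } v=z\ell^d .$$
Hölder's inequality gives $\int_{B^*}|T|\le Cv^\beta$. Moreover, for some constant $a$,
$$\int_{B^*}|\varphi-a|\le Cv\,\ell^{1-d/p}.\tag{3.6}$$

To see this for $d\ge3$, note that $p<d$. The Sobolev trace inequality bounds $\varphi-a$ in $L^{p(d-1)/(d-p)}$ on every slice $\{u_1=t\}$. We then apply Hölder's inequality on the slices of $B^*$, which have area $C\ell^{d-1}$. For $d=2$, the set $B^*$ lies in a square $S\subset[0,1]^2$ of side $3\ell$. The $L^1$ trace inequality bounds the integral on each slice by $C\int_S|T|\le C\ell^{2\beta}$, which again gives (3.6).

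Define
$$h_j=\min\{\rho_jv^{-1/p},\ell^{1-d/p}\},\qquad m_j=\big\lceil(h_j/h_1)^{1/2}\big\rceil .$$
Since $h_1=\rho_1v^{-1/p}=z^\beta\ell^{1-d/p}$, we have $m_1=1$ and $m_j\le2\min\{z^{-\beta/2},\rho_j/\rho_1\}$. Cut the $j$-th side into $m_j$ equal parts, and use affine charts. The cells satisfy
$$\mu(K)\ge cv\,z^{(d-1)\beta/2}\ge cv^{\beta/\gamma}.\tag{3.7}$$

Lemma 1 applies with $r_j=\delta\rho_j/m_j\ge\delta\rho_1/2$. By (3.5) and (3.6),
$$\int_BD\le Cv\sum_j(r_j/\rho_j)^2h_j\le C\delta^2vh_1=C\delta^2\rho_1v^\beta .$$
This gives the first inequality in (3.4). For the second, use $\chi\le\rho_1^{-1/p}$, the first bound in (3.7), and the identity $\rho_1z^{-(d-1)/d}=v^{1/d}$:
$$\int_{u\in B}\chi b\,d\pi\le C\delta^2(\rho_1v)^\beta\lesssim(nv)^{-2/d}v^{(d+1)\beta/d}=\bar\delta^2v^{2\beta}.$$

### 3.4 The standard Gaussian distribution

Here $\gamma=\beta$ and $p\le2$. The blocks are the cubes of a grid of mesh $1/L$ which meet $B(0,L)$ and have mass at least $n^{\eta-1}$. Each block is a single cell. The density varies by a bounded factor on a threefold enlargement of the block. Hence the chart given by the marginal quantiles is $C/L$-Lipschitz, and we take $r_j=C\delta/L$ in Lemma 1.

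By (3.1), $|T|\lesssim v^{-1/p}$ on the doubled block. Thus (3.5) gives $\int_BD\,d\mu\lesssim\delta^2v^\beta$, and the first inequality in (3.4) follows.

For the second, consider the pairs with $R/2\le1+|x|+|T(u)|<R$, where $R\lesssim v^{-1/p}$ is dyadic. For these pairs we may apply Lemma 1 and (3.5) to $\varphi_{[R]}$. Their contribution is
$$\lesssim R^{1-p}\,\delta^2Rv\lesssim\delta^2v^{1-(2-p)/p}=\delta^2v^{2\beta}.$$
There are $O(L)$ values of $R$, so (3.4) holds.

### 3.5 The uniform distribution on the ball

The ball of radius $1/2$ is one block and one cell. The map $T$ is bounded near it, so (3.4) follows at once from Lemma 1 and (3.5). The other blocks are the dyadic shells $\{\rho\le1-|u|\le2\rho\}$ whose mass $v\asymp\rho$ is at least $n^{\eta-\gamma/\beta}$.

The sphere is the union of the radial projections of the $2d$ faces of a cube. Composing with the Rosenblatt transport of the smooth Jacobian, we parametrize each piece by a Lipschitz map on $[0,1]^{d-1}$ which preserves normalized area. We cut this parameter cube into equal cubes of side comparable to $\sqrt\rho$, and use $|u|^d$ as radial coordinate. The cells have mass comparable to $\rho^{(d+1)/2}\asymp v^{\beta/\gamma}$.

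Lemma 1 applies in any basis with $e_1=u/|u|$, with $r_1=C\delta\rho$ and $r_j=C\delta\sqrt\rho$ for $j\ge2$. Average $D$ over these bases. The mean $f(t)$ of $\varphi$ on the sphere of radius $t$ is convex, and $0\le f'(t)\le C(1-t)^{-1/p}$ by Hölder's inequality. With $t_j=2dr_j$, the mean of $D$ on that sphere equals
$$f(t+t_1)+f(t-t_1)-2f(t)+2(d-1)\Big[f\Big(\sqrt{t^2+t_2^2}\Big)-f(t)\Big].$$
Hence $\int_BD\le C\delta^2\rho^{2-1/p}$. Dividing by $r_1$, or multiplying by $\rho^{-1/p}$, gives the two inequalities in (3.4). This completes the proof of Theorem 1.

## 4 L-moments and their extensions

Following [5], let $Q=T$ for the uniform source on $[0,1]^d$. For the Gaussian source, let $Q=T\circ Q_0$, where $Q_0$ is the coordinatewise Gaussian quantile. The trimmed L-moments are $\lambda_\alpha^{(S)}=\int_SQL_\alpha$, where $S\subset[0,1]^d$ is a Borel set and $L_\alpha$ is a product of shifted Legendre polynomials. The choice $S=[0,1]^d$ gives the ordinary L-moments. For the Gaussian source, the Hermite L-moments are $\lambda^H_\alpha=\int TH_\alpha\,d\mu$. A hat means that $T$ is replaced by $T_n$.

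**Corollary 1.** *Let $\int|x|^pd\nu<\infty$ and $\varepsilon>0$. With the exponent $\gamma$ of the chosen source, almost surely and in mean,*
$$n^{\gamma-\varepsilon}\sup_{\alpha,S}\big|\hat\lambda_\alpha^{(S)}-\lambda_\alpha^{(S)}\big|\to0,\qquad n^{\gamma-\varepsilon}\big|\hat\lambda_\alpha^H-\lambda_\alpha^H\big|\to0\ \text{ for each }\alpha .$$

*Proof.* Since $|L_\alpha|\le1$, the supremum is at most $\|T_n-T\|_1$. The Hermite error is at most
$$C_\alpha L^{|\alpha|}\|T_n-T\|_1+(\|T\|_p+\|T_n\|_p)\,\|H_\alpha1_{|u|>L}\|_{1/\beta},$$
and the last norm decays faster than any power of $n$. We conclude by Theorem 1. ∎

**Remark 1.** The supremum above is also at least $\|T_n-T\|_1/(2d)$, so its exponent is optimal. We do not claim optimality for each individual L-moment. We also leave open the exact size of the factor $n^{o(1)}$ between Theorems 1 and 2.

## Appendix A: Proof of Theorem 3

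The argument has four parts.

- A coupling gives a weighted bound on a logarithmic version of the gap.
- Along lines, this gap controls the $L^1$ distance between two transports.
- Along rays, the term produced by the weight has a favourable sign.
- A random perturbation of $\varphi_n$ reduces the cost of the coupling to $\tau^{-1}\int\chi b\,d\pi$.

In the *bounded case* we translate $\Omega$ so that it contains $0$. We write $u=s\theta$ with $0<s<1$ and $\theta\in\partial\Omega$. Then $d\mu=d\,s^{d-1}ds\,d\sigma(\theta)$ for a probability measure $\sigma$, and $1-s\asymp\operatorname{dist}(u,\partial\Omega)$. We put $\Omega_0=\frac12\Omega$.

In the *Gaussian case* we put $\Omega_0=B(0,\sqrt{d+5})$. Every integrand below is bounded by $(n+|u|)^C$, so the region $|u|>L$ contributes $O(1/n)=O(\tau)$ to integrals against $\mu$ or $\pi$. Pointwise bounds with logarithmic factors are understood for $|u|\le L$.

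We use the standard Poincaré and trace inequalities on Lipschitz domains [10].

By (3.1), $T$ and $T_n$ are bounded on $\Omega_0$. We add constants to $\varphi$ and $\varphi_n$ so that both have Lebesgue mean $-c_0$ on $\Omega_0$, where the constant $c_0$ is large enough to make them at most $-1$ there.

Call a convex function *admissible* if it is $n$-Lipschitz, has these properties on $\Omega_0$, and satisfies the following condition:

- in the bounded case, its gradient is at most $C(1-s)^{-d-1}$;
- in the Gaussian case, each $X_i$ is a subgradient at some point of $B(0,2L)$.

Both $\varphi$ and $\varphi_n$ are admissible. This follows from (3.1) and (N), and from the fact that each cell $\{T_n=X_i\}$ has mass at least $1/n$.

For an admissible $\varphi$, put $P=\psi(T)=u\cdot T-\varphi$. There is a constant $R_0\ge1$ which bounds $P$ and $|T|$ on $\Omega_0$. Also $\varphi\ge-C(1+|u|)$, and
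$$1+c|x|\le\psi(x)\lesssim1+|x|,\qquad|\psi(x)-\psi(x')|\lesssim|x-x'|\tag{A.1}$$
whenever $x,x'$ are sample points or values of $T$. In the bounded case, (A.1) holds for all $x,x'$, without logarithms.

We use the functions
$$\Theta(z)=\operatorname{sgn}(z)\log(1+|z|/\tau),\qquad\Phi(z)=\int_0^z\Theta .$$
They satisfy $|z|-2\tau\le\Phi(z)\le z\Theta(z)\le2\Phi(z)$, and $|\Theta(z)|\le CL$ for $|z|\le n^2$.

The weight is $W(r)=r$ in the Gaussian case. In the bounded case it is
$$W(r)=\int(r\wedge R)\,\varpi(dR),\qquad\varpi(dR)=\eta R_0^\eta R^{-1-\eta}1_{R>R_0}\,dR,$$
so that $W(r)\asymp r^{1-\eta}$ for $r\ge1$. In both cases $W$ is $1$-Lipschitz.

### A.1 What the coupling gives

In Sections A.1 to A.3, $\varphi$ and $\tilde\varphi$ are any two admissible functions such that $\tilde\nu=\tilde T\#\mu$ is carried by the sample. The measure $\pi$ satisfies $\pi_1\le\mu$, and $\pi_2$ is carried by the sample. The defect $\mathcal A$ is given by (3.2) with $\tilde\nu$ in place of $\nu_n$. Put
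$$\omega=\varphi-\tilde\varphi,\quad w=\tilde\psi-\psi,\quad a(u)=b(u,\tilde T(u)),\quad g=\Theta(\omega)-\Theta(\omega-a)\ge0 .$$
Fenchel's inequality for $\tilde\varphi$ reads
$$w(x)\ge\omega(u)-b(u,x),\quad\text{with equality for }x=\tilde T(u).\tag{A.2}$$
Finally, let $\Delta(u,x)=\Theta(w(x)+b(u,x))-\Theta(w(x))$, and
$$E=\|\nabla\omega\|_1,\quad G=\int W(\tilde P)g\,d\mu,\quad A_0=\tau+\mathcal A+\int\Delta\,d\pi,\quad A_1=\int W(\psi)\Delta\,d\pi .$$

**Lemma 2.** *We have $\int g\,d\mu\lesssim A_0$ and*
$$G+\int\big(W(P)-W(\tilde P)\big)\Theta(\omega)\,d\mu\le A_1+2\int\Phi(\omega)\,d\mu+CL^CA_0 .\tag{A.3}$$

*Proof.* By (A.2), $\int g\,d\mu=\int\Theta(\omega)\,d\mu-\int\Theta(w)\,d\tilde\nu$. Replacing $\mu$ and $\tilde\nu$ by the marginals of $\pi$ costs $\lesssim\tau+\mathcal A$. Since $\Theta(\omega(u))-\Theta(w(x))\le\Delta$, the first claim follows.

In the same way, $\int a\,d\mu=\int\omega\,d\mu-\int w\,d\tilde\nu$. We have $\omega\le u\cdot T+C(1+|u|)$. By (A.1), $|w(x)|\lesssim1+|x|$ and $b(u,x)\lesssim|x-T(u)|$ at sample points $x$. Hence $\int a\,d\mu\lesssim\tau+\mathcal A$.

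The left side of (A.3) equals
$$\int W(P)\Theta(\omega)\,d\mu-\int W(\tilde\psi)\Theta(w)\,d\tilde\nu .$$
Replacing $W(\tilde\psi)$ by $W(\psi)$ costs at most
$$\int w\,\Theta(w)\,d\tilde\nu\le2\int\Phi(\omega-a)\,d\mu\le2\int\Phi(\omega)\,d\mu+CL^CA_0 .$$
Now pass to $\pi$, and replace $W(P(u))$ by $W(\psi(x))$. By (A.1), this costs $\lesssim A_0$. What remains is at most $A_1$. ∎

### A.2 An inequality along lines

Let $K\subset\Omega$ be bounded, open and convex, and let $e$ range over the $2d$ signed coordinate vectors. For a line $y+\mathbb Re$ which meets $K$, with $y\perp e$, let $m_e(y)$ be the supremum of $|\omega|$ on the chord. Put
$$M_K=\sum_e\int(\tau+m_e(y))\,dy,\qquad J=\sum_e\big((\tilde T\cdot e)_+-(T\cdot e)_+\big)_+ ,$$
where the integrals are over such lines. The means of $(\tilde T\cdot e)_+$ and $(T\cdot e)_+$ differ by at most $\mathcal A$. Therefore
$$E\le2\int J\,d\mu+2d\,\mathcal A .\tag{A.4}$$

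**Lemma 3.** *With integrals taken for Lebesgue measure,*
$$\Big(\int_KJ\Big)^2\le Cn^\eta M_K\int_KW(\tilde P)\,g .\tag{A.5}$$
*If $|T|,|\tilde T|\le R$ on $K$, then also*
$$\Big(\int_K|\nabla\omega|\Big)^2\le CR\,M_K\int_Kg .\tag{A.6}$$

*Proof.* Fix a chord $I$ in direction $e$, and let $f,\tilde f$ be the restrictions of $\varphi,\tilde\varphi$ to it. Put $m=m_e(y)$ and $F(r)=\sup\{t\in I:f'(t)\le r\}$.

Consider a point $t$ at which both potentials are differentiable and $f'(t)<\tilde f'(t)$. Let $t'=F(\tilde f'(t))$. Testing the supremum which defines $\psi(\tilde T)$ at the point $t'$ of the chord gives
$$a\ge a_1:=\tilde f'(t)(t'-t)-f(t')+f(t)=\int_{f'(t)}^{\tilde f'(t)}(F(r)-t)\,dr .$$
By convexity of $\tilde f$, we have $\omega(t)-a_1\ge\omega(t')\ge-m$. Since $\Theta'\ge1/(\tau+m)$ on $[-m,m]$, it follows that $g\ge a_1/(\tau+m)$.

For fixed $r$, the set $\{t:f'(t)<r<\tilde f'(t)\}$ is an interval to the left of $F(r)$. If $l(r)$ is its length, the integral of $F(r)-t$ over it is at least $l(r)^2/2$. Hence, for every nondecreasing $V\ge0$,
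$$\int V(r)\,l(r)^2\,dr\le2(\tau+m)\int_IV(\tilde f')\,g\,dt .$$

The integral over $I$ of the $e$-term of $J$ is $\int_0^nl(r)\,dr$. Take $V(r)=(1+r)^{1-\eta}1_{r\ge0}$. Then $\int_0^ndr/V\le Cn^\eta$, and $V(\tilde f')\le CW(\tilde P)$ by (A.1). The Cauchy–Schwarz inequality, first in $r$ and then in $y$, gives (A.5). For (A.6), take $V=1$ and integrate over $|r|\le R$. ∎

### A.3 An inequality along rays

In the bounded case, define for $R\ge R_0$ and $u\in\bar\Omega$
$$\varphi^R(u)=\min_{0<t\le1}\frac{\varphi(tu)+R}{t}-R,\qquad\omega_R=\varphi^R-\tilde\varphi^R,$$
and put
$$Z(\varphi,\tilde\varphi)=\iint|\omega_R(\theta)|\,d\sigma(\theta)\,\varpi(dR).$$
The quantity $Z$ satisfies the triangle inequality. In the Gaussian case we put $Z=0$.

**Proposition 1.** $\;Z+n^{-\eta}E\lesssim A_1+n^{(2d+4)\eta}A_0$.

*Proof in the bounded case.* Along a ray, $P=s\partial_s\varphi-\varphi$ is nondecreasing, and $\partial_s[(\varphi+R)/s]=(P-R)/s^2$. Consequently $\varphi^R=\varphi$ on $\Omega_0$, the minimum defining $\varphi^R$ may be restricted to $t\ge1/2$, and
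$$s\partial_s\varphi^R-\varphi^R=P\wedge R .$$
In particular,
$$\partial_s\frac{\omega-\omega_R}{s}=\frac{(P-R)_+-(\tilde P-R)_+}{s^2}.$$

If $P\wedge R>\tilde P\wedge R$ at a point, then $\tilde P<R$ on the preceding part of the ray, so $\omega\ge\omega_R$ at that point. The reverse case is symmetric. Hence
$$(P\wedge R-\tilde P\wedge R)\,\Theta(\omega)\ge(s\partial_s\omega_R-\omega_R)\,\Theta(\omega_R)\ge s\partial_s\Phi(\omega_R)-2\Phi(\omega_R).$$
An integration by parts in $s$ gives
$$\int(P\wedge R-\tilde P\wedge R)\Theta(\omega)\,d\mu\ge d\int\Phi(\omega_R)\,d\sigma-(d+2)\int\Phi(\omega_R)\,d\mu .\tag{A.7}$$

Put $\mathcal B=\int(1-s)|\nabla\omega|\,d\mu$. For $s\ge1/2$, both $|\omega(s\theta)|$ and $|\omega_R(s\theta)|$ are at most
$$2\sup_{1/4\le t\le s}|\omega(t\theta)|\le8\int_{1/4}^{1/2}|\omega(t\theta)|\,dt+C\int_{1/4}^s|\nabla\omega(t\theta)|\,dt .$$
Together with the Poincaré inequality on $\Omega_0$, this gives $\|\omega\|_1+\|\omega_R\|_1\le C\mathcal B$. We integrate (A.7) against $\varpi$ and insert the result in (A.3):
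$$G+Z\lesssim A_1+A_0+\mathcal B .\tag{A.8}$$

On a chord of $\Omega$, $m_e$ is at most the value of $|\omega|$ at an endpoint plus the variation of $\omega$. The trace inequality thus gives $M_K\le M_\Omega\le C(\tau+E)$. By (A.4) and (A.5) with $K=\Omega$,
$$E\le C(A_0+n^\eta G).\tag{A.9}$$

Finally, let $\rho=n^{-2\eta}$, and apply (A.6) to $K=(1-\rho)\Omega$ with $R=C\rho^{-d-1}$. With Lemma 2, this gives
$$\mathcal B\lesssim\rho E+\big(\rho^{-d-1}(\tau+E)A_0\big)^{1/2}\lesssim\rho E+\rho^{-d-2}A_0 .$$
Combine this with (A.8) and (A.9). For large $n$, the term $\rho E$ is absorbed by $n^{-\eta}E$.

*Proof in the Gaussian case.* Since $P-\tilde P=u\cdot\nabla\omega-\omega$, Gaussian integration by parts gives
$$\int(P-\tilde P)\Theta(\omega)\,d\mu\ge\int(|u|^2-d-2)\,\Phi(\omega)\,d\mu .$$
Outside $\Omega_0$ we have $|u|^2-d-4\ge1$. Put $E_0=\int_{\Omega_0}|\nabla\omega|$. Then (A.3) and the Poincaré inequality yield $G+\|\omega\|_1\lesssim A_1+A_0+E_0$. By (A.6) and the trace inequality on $\Omega_0$, we have $E_0^2\lesssim(\tau+E_0)A_0$. Thus $E_0\lesssim A_0$, and
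$$G+\|\omega\|_1\lesssim A_1+A_0 .$$

Cover $B(0,L)$ by disjoint cubes $K$ of side $1/L$. On each of them the density varies by a bounded factor, and $M_K\le C\int_K(L\tau+L|\omega|+|\nabla\omega|)$. Take the square root of (A.5), multiply by the density, and sum with the Cauchy–Schwarz inequality. By (A.4),
$$E\lesssim A_0+\big(n^\eta(\tau+\|\omega\|_1+E)\,G\big)^{1/2}.$$
Hence $E\lesssim n^\eta(A_1+A_0)$. ∎

### A.4 A random perturbation of the empirical potential

We return to the data of Theorem 3. The bound $\Delta\le b/\tau$ is too crude at large sample points. We improve it on average by moving $\psi_n$ in a direction $H\ge0$.

In the Gaussian case, let
$$H(x)=\int_{R_0}^{|x|\vee R_0}\min(1,\tau r^{p-1})\,dr .$$

In the bounded case, let $R_k=2^kR_0$, where $k\ge0$ is restricted by $\tau R_k^{p-1}\le1$. Put $\kappa_k=c\tau R_k^{p-1}$, with $c$ small enough that $\sum\kappa_k\le1/2$. Define
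$$\psi_n^R(x)=\max_{u\in\bar\Omega}\{u\cdot x-\varphi_n^R(u)\},\qquad H=\sum_k\kappa_k\,(\psi_n^{R_k}-\psi_n).$$
The definition of $\varphi_n^R$ shows that $\varphi_n^R\le\varphi_n$, and that $\varphi_n^R(u)\ge u\cdot x-\psi_n(x)$ whenever $\psi_n(x)\le R$. Hence $\psi_n\le\psi_n^R\le C(1+|x|)$. If $\psi_n(x)\le R$, then $\psi_n^R(x)=\psi_n(x)$, and the maximum is attained at every point of $\{T_n=x\}$.

In both cases, $0\le H(x)\le C\tau(1+|x|)^p$, and $H(T_n)=0$ on $\Omega_0$. Moreover, $\psi_n+\xi H$ is convex for $\xi\in[0,1]$. Put
$$\varphi_\xi(u)=\max_i\{u\cdot X_i-\psi_n(X_i)-\xi H(X_i)\},\qquad\nu_\xi=\nabla\varphi_\xi\#\mu .$$

**Lemma 4.** *The function $\varphi_\xi$ is admissible, its conjugate $\psi_\xi$ equals $\psi_n+\xi H$ on the sample, and*
$$\int(1+|x|)\,d|\nu_\xi-\nu_n|\lesssim\tau .$$

*Proof.* Fix a sample point $x$. At any subgradient of $\psi_n+\xi H$ at $x$, the maximum defining $\varphi_\xi$ is attained by $x$. This identifies $\psi_\xi(x)$, and it shows that the new cell of $x$ contains all such subgradients. We exhibit them by Minkowski addition, as in [21].

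In the bounded case, choose a maximizer $u_k$ for each $\psi_n^{R_k}(x)$. If $T_n(u)=x$, then
$$u+\xi\sum_{R_k<\psi_n(x)}\kappa_k(u_k-u)\in\bar\Omega$$
is such a subgradient. The new cell therefore contains a homothetic copy of the old one, of ratio at least $1-C\tau(1+|x|)^{p-1}$.

In the Gaussian case, the new cell contains a translate of the old one by a vector $z$ with $|z|\le\min(1,\tau|x|^{p-1})$. On $B(0,L)$, this translation multiplies the density by at least $1-2L|z|$.

In both cases, the atom $x$ loses a fraction $\lesssim\tau(1+|x|)^{p-1}$ of its mass. By (N),
$$\int\psi_n\,d(\nu_n-\nu_\xi)_+\lesssim\tau .\tag{A.10}$$

The function $f=\varphi_n-\varphi_\xi$ satisfies $0\le f\le H(T_n)$, so it vanishes on $\Omega_0$. In the bounded case it follows that $-C\le\varphi_\xi\le\varphi_n\le C(1-s)^{-d}$, which gives the required bound on the gradient. In the Gaussian case, the translated cells meet $B(0,2L)$. Thus $\varphi_\xi$ is admissible.

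Since $f\ge0$, integration by parts gives $\int u\cdot\nabla f\,d\mu\ge-d\int f\,d\mu$ in both cases. Therefore
$$\int\psi_n\,d(\nu_\xi-\nu_n)\le\int\psi_\xi\,d\nu_\xi-\int\psi_n\,d\nu_n=\int(f-u\cdot\nabla f)\,d\mu\le(d+1)\int H\,d\nu_n\le C\tau .$$
Adding twice (A.10) and using (A.1) proves the lemma. ∎

We now apply Proposition 1 twice. For the pair $(\varphi_n,\varphi_\xi)$ we use the law of $(u,T_n(u))$ under $\mu$, for which $\Delta=0$. For the pair $(\varphi,\varphi_\xi)$ we use $\pi$. By Lemma 4, both defects are $\lesssim\tau$.

From now on, $E,Z,w,\omega_R$ refer to the pair $(\varphi,\varphi_n)$. The triangle inequality and an integration in $\xi$ give
$$Z+n^{-\eta}E\lesssim\int W(\psi)\bar\Delta\,d\pi+n^{(2d+4)\eta}\Big(\tau+\int\bar\Delta\,d\pi\Big),\tag{A.11}$$
where
$$\bar\Delta=\int_0^1\big[\Theta(w+\xi H+b)-\Theta(w+\xi H)\big]\,d\xi .$$
We have $\Theta'\le1/\tau$ and $H\bar\Delta=\int_{w+H}^{w+H+b}\Theta-\int_w^{w+b}\Theta$. Hence
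$$\bar\Delta\lesssim\min\Big\{1,\frac b{\tau+H}\Big\}.\tag{A.12}$$

**Conclusion in the Gaussian case.** It suffices to show that $\int(1+|x|)\bar\Delta\,d\pi\lesssim\tau$.

- The pairs with $\tau|x|^{p-1}\ge1$ contribute $\lesssim\tau$, by (N).
- The pairs with $|T(u)|>2|x|+1$ contribute $\lesssim\tau$, because $1+|x|\le|x-T(u)|$ and $\mathcal A\le\tau$.
- For the other pairs, $\tau+H\ge c\tau(1+|x|)^p$ and $(1+|x|)^{1-p}\le C\chi$. Their contribution is $\lesssim\tau^{-1}\int\chi b\,d\pi\le\tau$.

**Conclusion in the bounded case.** Since $\chi\ge c$, (A.12) gives $\int\bar\Delta\,d\pi\lesssim\tau$. For the other integral in (A.11), put $r=\psi(x)$ and $\Lambda=n^\eta$, and recall that $W(r)\le r$. The pairs with $\tau r^{p-1}\ge1$ contribute $\lesssim\tau$, by (N). The pairs with $r\le\Lambda R_0(1-s)^{-1/p}$ contribute $\lesssim\Lambda\tau^{-1}\int\chi b\,d\pi\le\Lambda\tau$.

For each remaining pair, choose $k$ with $\Lambda R_k\le r<2\Lambda R_k$, and put
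$$h=(1-s)r,\qquad\zeta_k(\theta)=\inf_{R_k\le R\le2R_k}|\omega_R(\theta)| .$$

*Pairs with $\zeta_k(\theta)\le h/8$.* We claim that $\bar\Delta\lesssim b/(\kappa_kh)$. If $b>h/8$, this follows from $\bar\Delta\lesssim1$. If $w(x)>h/8$, it follows from $\Theta'(z)\le1/|z|$.

Suppose then that $b\le h/8$ and $w(x)\le h/8$, and let $R\in[R_k,2R_k]$. The function $\varphi_n^R$ is nondecreasing in $R$, and $\varphi^R(\theta)\le(\varphi(u)+R)/s-R$. Hence
$$\psi_n^{R_k}(x)-\psi(x)\ge\theta\cdot x-\varphi^R(\theta)+\omega_R(\theta)-r\ge\frac{(1-s)(r-R)-b}{s}-|\omega_R(\theta)| .$$
Since $R\le r/2$, optimizing over $R$ gives the lower bound $h/2-h/8-h/8=h/4$. Thus $H(x)\ge\kappa_k(h/4-w(x))\ge\kappa_kh/8$, and (A.12) proves the claim.

Now $2R_k>(1-s)^{-1/p}$, so $\kappa_kh\ge c\tau r(1-s)^{1/p}$. These pairs therefore contribute $\lesssim\tau^{-1}\int\chi b\,d\pi\le\tau$.

*Pairs with $\zeta_k(\theta)>h/8$.* Here $u$ lies in the set $\{1-s<8\zeta_k(\theta)/(\Lambda R_k)\}$, whose $\mu$-measure is at most $C(\Lambda R_k)^{-1}\int\zeta_k\,d\sigma$. Also $W(r)\bar\Delta\lesssim(\Lambda R_k)^{1-\eta}$. Since $\pi_1\le\mu$ and $\varpi([R_k,2R_k])\asymp R_k^{-\eta}$, these pairs contribute
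$$\lesssim\Lambda^{-\eta}\sum_kR_k^{-\eta}\int\zeta_k\,d\sigma\le Cn^{-\eta^2}Z .$$

Inequality (A.11) thus becomes
$$Z+n^{-\eta}E\lesssim n^{(2d+4)\eta}\tau+n^{-\eta^2}Z .$$
The quantity $Z$ is finite, so the last term is absorbed for large $n$. We obtain $E\lesssim n^{(2d+5)\eta}\tau$, which proves Theorem 3. ∎
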